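\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Law}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dcvx}{d_{\mathrm{cvx}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
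\newcommand{\abs}[1]{\left|#1\right|}
\title{Lyapunov exponents of truncated orthogonal products:\\
the joint law at logarithmic depth\\ and sharp Gaussian rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a product of $N$ independent $n\times n$ truncations of Haar
orthogonal matrices of sizes $n+l_i$, where $n\ge2$, and put
$\tau=n^{-2}\sum_i\min(l_i,n)$. Once $\tau\ge C\log(2k)$, the joint law of any
$k$ finite-time Lyapunov exponents equals an explicit signed measure up to a
total variation error $Cke^{-c\tau}$. The order $\log k$ in this condition is
optimal. For $\tau$ above a universal constant, we deduce that the error in the
usual Gaussian approximation of the first $k$ exponents has exact order
$\min\{1,\sqrt{k/\tau}\,\log(en/k)\}$. Correcting the mean lowers the required
depth to $\tau\gg k^{1/2}$, and correcting the covariance as well lowers it to
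$\tau\gg k^{1/3}$.
\end{abstract}

\section{Introduction}
\subsection{Model and main results}
Fix integers $n\ge2$ and $l_1,\ldots,l_N\ge1$. Take independent Haar matrices
$R_i\in\mathrm O(n+l_i)$, write $A_i$ for the upper-left $n\times n$ corner of
$R_i$, and form
\begin{equation}\label{eq:model}
 X_{N,n}=A_N\cdots A_1 .
\end{equation}
If $s_1\ge\cdots\ge s_n$ are the singular values of this product, its Lyapunov
exponents are $\lambda_j=N^{-1}\log s_j$. All our distances are invariant under
scaling, so we work with
\[
 x_j=N\lambda_j=\log s_j,\qquad x_I=(x_j)_{j\in I}\quad
 \text{for } I\subset[n]=\{1,\ldots,n\}.
\]
We measure the depth of the product by
\begin{equation}\label{eq:tau}
 \tau_j=\frac1{n_j^2}\sum_{i=1}^N\min(l_i,n_j),\qquad n_j=n-j+1,\qquad
 \tau=\tau_1 .
\end{equation}
With $l=\min_il_i$ we have $\tau\ge Nl/(n(n+l))$, and $\tau=N/n$ when $l\ge n$.

Two random vectors in $\RR^n$ enter the results. The first has independent
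coordinates
\begin{equation}\label{eq:y}
 y_j=\frac12\sum_{i=1}^NT_{ij},\qquad
 T_{ij}\sim\log\operatorname{Beta}(n_j/2,l_i/2)\ \text{ independent}.
\end{equation}
For the second, let $\zeta_d$ have the law of
$\frac12\log\operatorname{Beta}(d/2,1/2)$ and put
\begin{equation}\label{eq:Z}
 Z=\sum_{1\le h<j\le n}\zeta_{hj}\,(e_h-e_j),\qquad
 \zeta_{hj}\sim\zeta_{j-h}\ \text{ independent}.
\end{equation}
The law of $Z$ depends only on $n$. We write $\Law(\cdot)$ for a law and
$\norm\mu=\abs\mu(\RR^k)$ for the norm of a signed measure. Thus
$\dtv(\mu,\mu')=\frac12\norm{\mu-\mu'}$. The supremum of
$\abs{\mu(D)-\mu'(D)}$ over convex Borel sets $D$ is denoted by
$\dcvx(\mu,\mu')$. It is at most $\dtv(\mu,\mu')$.

Let $\gamma_1$ be the Gaussian law with the mean and covariance of $y_{[k]}$.
Dong~\cite[Theorem~1.1]{Dong} proved that
\begin{equation}\label{eq:dong}
 \dcvx\bigl(\Law(x_{[k]}),\gamma_1\bigr)\le
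 Ck^{7/4}\sqrt{\frac{n(n+l)}{Nl}}
 \left[\log(en)+\log\left(e+\sqrt{\frac{Nl}{n(n+l)}}\right)\right].
\end{equation}
This bound is small only if $\tau\gg k^{7/2}\log^2(en)$. Our first theorem
identifies the joint law as soon as $\tau$ is a large multiple of $\log(2k)$.
The error is exponentially small, it is measured in total variation, and the
$k$ exponents may lie anywhere in the spectrum.

\begin{theorem}\label{thm:law}
There are universal constants $\tau_0,c,C>0$ with the following property. Let
$\tau\ge\tau_0$, and let $I\subset[n]$ have $k\ge1$ elements. There is a unique
finite signed measure $\nu_I$ on $\RR^I$ such that
\begin{equation}\label{eq:nu}
 \nu_I*\Law(Z_I)=\Law(y_I).
\end{equation}
\begin{enumerate}
\item[(i)] If $\tau\ge C\log(2k)$, then
\begin{equation}\label{eq:main}
 \norm{\Law(x_I)-\nu_I}\le Cke^{-c\tau}.
\end{equation}
\item[(ii)] If $I=[k]$, $k\to\infty$ and $\tau_0\le\tau\le c\log k$, then
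$\liminf\norm{\Law(x_I)-\nu_I}\ge2$.
\end{enumerate}
\end{theorem}

The measure $\nu_I$ is explicit. Set
\[
 \chi_d(\theta)=\EE e^{\ii\theta\zeta_d}
 =\frac{\Gamma(\frac{d+\ii\theta}2)\,\Gamma(\frac{d+1}2)}
        {\Gamma(\frac d2)\,\Gamma(\frac{d+1+\ii\theta}2)} .
\]
With the convention $\theta_j=0$ for $j\notin I$, its Fourier transform is
\begin{equation}\label{eq:nuhat}
 \widehat\nu_I(\theta)=
 \prod_{j\in I}\prod_{i=1}^N\prod_{q=0}^{l_i-1}\chi_{n_j+q}(\theta_j)
 \Big/\prod_{1\le h<j\le n}\chi_{j-h}(\theta_h-\theta_j).
\end{equation}

Theorem~\ref{thm:law} lets us find the true size of the left side of
\eqref{eq:dong}. It also suggests two better Gaussian laws on $\RR^k$:
\[
 \gamma_2=\Ncal\bigl(\EE y_{[k]}-\EE Z_{[k]},\ \Cov y_{[k]}\bigr),\qquad
 \gamma_3=\Ncal\bigl(\EE y_{[k]}-\EE Z_{[k]},\ \Cov y_{[k]}-\Cov Z_{[k]}\bigr).
\]
With $\psi=\Gamma'/\Gamma$, we have
$\EE\zeta_d=\frac12[\psi(\frac d2)-\psi(\frac{d+1}2)]$ and
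$\Var\zeta_d=\frac14[\psi'(\frac d2)-\psi'(\frac{d+1}2)]$. Hence
\begin{equation}\label{eq:EZ}
 -\EE Z_j=\tfrac12\bigl[\psi(n_j/2)-\psi(j/2)\bigr],\qquad
 \Cov Z=\sum_{h<j}\Var(\zeta_{j-h})(e_h-e_j)(e_h-e_j)\tp .
\end{equation}
Put $\kappa=\bigl(\sum_{j\le k}(n_j^2\tau_j)^{-1}\bigr)^{1/2}$, which never
exceeds $\tau^{-1/2}$, and define
\begin{equation}\label{eq:delta}
 \delta_1=\sqrt{\frac k\tau}\,\log\frac{en}k,\qquad
 \delta_2=\frac{\sqrt k}{\tau}+\kappa,\qquad
 \delta_3=\frac{\sqrt k}{\tau^{3/2}}+\kappa .
\end{equation}

\begin{theorem}\label{thm:gauss}
There are universal constants $\tau_0,c,C>0$ such that, for $\tau\ge\tau_0$ and
$1\le k\le n$, the covariance of $\gamma_3$ is positive definite and
\begin{equation}\label{eq:gauss}
 c\min\{1,\delta_r\}\le\dtv\bigl(\Law(x_{[k]}),\gamma_r\bigr)\le C\delta_r,
 \qquad r=1,2,3.
\end{equation}
In the lower bound for $r=3$ we assume $k\ge2$. For $r=1$ both bounds also hold
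with $\dcvx$ in place of $\dtv$.
\end{theorem}

\begin{remark}
After enlarging $C$, the upper bound for $r=1$ is trivial when $\tau<\tau_0$.
It therefore holds at every depth and implies \eqref{eq:dong}. It replaces
$k^{7/4}$ by $k^{1/2}$ and removes the logarithm of the depth. By the lower
bound, only the constant can be improved further.
\end{remark}

\begin{remark}
Within the range of Theorem~\ref{thm:gauss}, the three distances tend to zero
exactly when $\tau\gg k\log^2(en/k)$, $\tau\gg k^{1/2}$ and $\tau\gg k^{1/3}$,
respectively. For example, take $k=n$ and $l\ge n$. Then \eqref{eq:dong}
requires $N\gg n^{9/2}\log^2n$. The laws $\gamma_1,\gamma_2,\gamma_3$ require
$N\gg n^2$, $N\gg n^{3/2}$ and $N\gg n^{4/3}$. The measure $\nu_{[n]}$ requires
only $N\gg n\log n$.
\end{remark}

\subsection{Prior work}
For fixed $n$ and $N\to\infty$, the basic limit theorems are due to Furstenberg
and Kesten~\cite{FK}, Oseledec~\cite{Ose} and Le Page~\cite{LeP}.
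Newman~\cite{New} used rotation invariance to compute the limiting exponents of
Gaussian products. Forrester~\cite{For15} found the means and variances for
truncated Haar factors, and Reddy~\cite{Reddy} proved Gaussian fluctuations for
isotropic products.

For fixed $N$, products of truncated unitary matrices are determinantal under
suitable conditions on the dimensions~\cite{KKS}. Determinantal formulas also
give access to the regime in which $n$ and $N$ grow together. The transition
from random matrix statistics to Gaussian statistics was obtained for complex
Ginibre factors by Akemann, Burda and Kieburg~\cite{ABK} and by Liu, Wang and
Wang~\cite{LWW}. Gu and Liu~\cite{GuLiu} treated truncated unitary factors.
Global fluctuations were studied by Gorin and Sun~\cite{GS} and by
Ahn~\cite{Ahn}. For real Ginibre factors and $N=o(n)$, Liu and Zou~\cite{LZ}
recently proved GOE statistics at the edge.

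The closest results are the non-asymptotic bounds of Hanin and
Paouris~\cite[Theorem~1.3]{HP} for real Gaussian factors and of
Dong~\cite{Dong} for \eqref{eq:model}. Both compare the singular values with the
diagonal of the QR decomposition, and both treat the difference as an error
controlled by small-ball estimates. Whether the logarithms and the power of $k$
are needed is raised in \cite[Remark~1.4]{HP}. We start from the same
comparison, but we identify the difference and remove it by deconvolution.

Several ingredients are classical. The characteristic function of $Z$ is a
shift of Harish-Chandra's $c$-function for $\mathrm{GL}_n(\RR)$, and
Lemma~\ref{lem:minors} is the Gindikin--Karpelevich product formula in this
case~\cite[Chapter~IV]{Hel}. In fixed dimension, the reciprocal of the
$c$-function is familiar from spherical inversion and heat kernel
asymptotics~\cite{AJ}. The rank-one transitions that we use appear in the theory
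of Jacobi ensembles~\cite{FR,BG,Ahn}. We compare path laws by the method of
Hellinger processes~\cite[Chapter~V]{JS}. The main work here is to obtain gap,
decoupling and deconvolution estimates whose constants do not depend on $n$.

\subsection{Outline of the article}
Section~\ref{sec:law} proves Theorem~\ref{thm:law}. We split the product into
two parts. The first part separates the singular values
(Section~\ref{sec:gaps}). During the second part their logarithms move, up to a
small total variation error, as independent random walks
(Section~\ref{sec:cut}). These walks are smooth enough for $Z$ to be divided out
of their law by a signed measure of bounded norm (Section~\ref{sec:deconv}).
Section~\ref{sec:gauss} deduces Theorem~\ref{thm:gauss} from a cumulant
expansion. Section~\ref{sec:ext} gives versions for whole trajectories and for
real Gaussian factors. We do not treat unitary or rectangular factors.

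\medskip\noindent\textbf{Notation.}
The letters $c,C$ stand for positive universal constants that may differ between
occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The constant $\tau_0$ is
enlarged finitely many times. We use
$\widehat\mu(\theta)=\int e^{\ii\theta\cdot w}\mu(dw)$. A probability measure
$\mu'$ is a \emph{factor} of $\mu$ if $\mu=\mu'*\mu''$ for some probability
measure $\mu''$.

\section{Proof of Theorem~\ref{thm:law}}\label{sec:law}
For a square matrix $M$, let $M_{[j]}$ be its upper-left $j\times j$ block, and
set
\[
 H_j(M)=\log\abs{\det M_{[j]}}-\log\abs{\det M_{[j-1]}},\qquad \det M_{[0]}=1.
\]
If $X=QR$ is a QR decomposition with positive diagonal, then
$\log R_{jj}=\frac12H_j(X\tp X)$. We use two known results.

\begin{proposition}[{\cite[Section~4]{Reddy}, \cite[Section~2.1]{Dong}}]
\label{prop:qr}
For all $n,N\ge1$, the vector $\frac12H(X_{N,n}\tp X_{N,n})$ has the law of the
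vector $y$ in \eqref{eq:y}.
\end{proposition}

\begin{theorem}[{Dixon and Anderson; see \cite{FR} and
\cite[Section~4.2]{ForBook}}]\label{thm:DA}
Let $a_1>\cdots>a_{n+1}$, and let $(w_1,\ldots,w_{n+1})$ be Dirichlet with
positive parameters $\alpha_1,\ldots,\alpha_{n+1}$. The zeros of
$\sum_hw_h/(z-a_h)$ satisfy $a_1>z_1>a_2>\cdots>z_n>a_{n+1}$ and have density
\[
 \frac{\Gamma(\sum_h\alpha_h)}{\prod_h\Gamma(\alpha_h)}
 \prod_{h<h'}(a_h-a_{h'})^{1-\alpha_h-\alpha_{h'}}
 \prod_{h<h'}(z_h-z_{h'})\prod_{h,h'}\abs{z_h-a_{h'}}^{\alpha_{h'}-1}.
\]
\end{theorem}

\subsection{Log-Beta variables and Haar minors}
The Gamma quotients in $\chi_d$ telescope. This gives
\begin{equation}\label{eq:telescope}
 \EE e^{\ii\theta T_{ij}/2}=\prod_{q=0}^{l_i-1}\chi_{n_j+q}(\theta),\qquad
 \frac1{\chi_d(\theta)}=\Bigl(1+\frac{\ii\theta}d\Bigr)\chi_{d+1}(\theta).
\end{equation}
The formula
$\psi(b)-\psi(a)=\int_0^\infty(e^{-av}-e^{-bv})(1-e^{-v})^{-1}dv$ gives
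\begin{equation}\label{eq:levy}
 \chi_d(\theta)=\exp\int_0^\infty(e^{-\ii\theta u}-1)\pi_d(u)\,du,\qquad
 \pi_d(u)=\frac{e^{-du}}{u(1+e^{-u})}.
\end{equation}
So $y$ and $Z$ are infinitely divisible, and $-y_j$ has L\'evy density
$\Pi_j=\sum_i\sum_{q<l_i}\pi_{n_j+q}$. The density $\pi_d$ lies between
$e^{-du}/(2u)$ and $e^{-du}/u$. For $2\le p\le6$ we also have
$\sum_{q<l}(m+q)^{-p}\asymp\min(l,m)m^{-p}$. Therefore
\begin{equation}\label{eq:moments}
 \int u^p\pi_d(u)\,du\asymp d^{-p},\qquad
 \int u^p\Pi_j(u)\,du\asymp\tau_jn_j^{2-p},\qquad 2\le p\le6 .
\end{equation}
Directly from \eqref{eq:tau},
\begin{equation}\label{eq:tauj}
 (n/n_j)\,\tau\le\tau_j\le(n/n_j)^2\,\tau .
\end{equation}
In particular $n_j^2\tau_j\ge n\tau$, which shows that $\kappa\le\tau^{-1/2}$.

Let $g_{m,v}$ be the law of $-Y/(2m)$, where $Y$ is a Gamma variable of shape
$\alpha=4m^2v$ and rate one. Let $g_{\infty,v}=\Ncal(0,v)$. In both cases the
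variance is $v$ and $g_{m,v}*g_{m,v'}=g_{m,v+v'}$. The \emph{score} $\omega$ of
such a law is the logarithmic derivative of its density, evaluated at a sample
from it.

\begin{lemma}\label{lem:factor}
For $s>0$, each of $g_{n_j,s\tau_j/8}$ and $g_{n,s\tau/8}$ is a factor of the
convolution power $\Law(y_j)^{*s}$. If $m=\infty$ or $m^2v\ge1$, the score of
$g_{m,v}$ satisfies
\begin{equation}\label{eq:score}
 \EE\omega=0,\qquad \EE\omega^2\le2/v .
\end{equation}
\end{lemma}
\begin{proof}
The variable $Y/(2m)$ has L\'evy density $4m^2v\,e^{-2mu}/u$. Keeping only the
terms of $\Pi_j$ with $q<n_j$ gives
$\Pi_j(u)\ge\frac12n_j^2\tau_je^{-2n_ju}/u$. This yields the first factor, and
$\Pi_j\ge\Pi_1$ yields the second. For finite $m$ we have
$\omega=2m(1-(\alpha-1)/Y)$. It has mean zero and variance $4m^2/(\alpha-2)$,
which is at most $2/v$ when $\alpha\ge4$. For $m=\infty$ we have
$\omega\sim\Ncal(0,1/v)$.
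\end{proof}

\begin{lemma}\label{lem:minors}
If $O$ is Haar distributed on $\mathrm O(n)$, then $H(O)$ has the law of $Z$.
\end{lemma}
\begin{proof}
We use induction on $n$. Both vectors vanish for $n=1$. Write $O_{[n-1]}=O'R$
for the QR decomposition. By left invariance, $O'$ is Haar on $\mathrm O(n-1)$
and independent of $R$. Proposition~\ref{prop:qr}, in dimension $n-1$ with
$N=l_1=1$, shows that the variables $\zeta_{hn}:=\log R_{hh}$ are independent
with the laws of $\zeta_{n-h}$. As $R$ is upper triangular,
$H_h(O)=H_h(O')+\zeta_{hn}$ for $h<n$. The coordinates of $H(O)$ sum to zero,
as do those of $H(O')$. Hence $H_n(O)=-\sum_{h<n}\zeta_{hn}$.
\end{proof}

\subsection{Rank-one steps and gap estimates}\label{sec:gaps}
For $m\ge n$ we define a Markov kernel $P^n_m$ on vectors
$a_1\ge\cdots\ge a_n>0$; here we also allow $n=1$. Let $\xi_1,\ldots,\xi_{m+1}$
be independent standard Gaussians, and put
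\[
 G_j=\sum_{h=j}^{m+1}\xi_h^2,\qquad
 u=G_1^{-1/2}(\xi_1,\ldots,\xi_n)\tp,\qquad
 D=\diag(\sqrt{a_1},\ldots,\sqrt{a_n}).
\]
Then $P^n_m(a,\cdot)$ is the law of the eigenvalues $z_1\ge\cdots\ge z_n$ of
\begin{equation}\label{eq:step}
 M=D(\mathrm{Id}-uu\tp)D.
\end{equation}
Let $m_1,m_2,\ldots$ be the sequence obtained by listing
$n+l_i-1,n+l_i-2,\ldots,n$ for $i=1,2,\ldots$ in turn. Let $a(t)$ be the chain
started at $(1,\ldots,1)$ whose $t$th step has kernel $P^n_{m_t}$, and set
$\sigma_t=\sum_{s\le t}m_s^{-2}$. Counting only the steps with $m_s<2n$, we see
that
\begin{equation}\label{eq:sigma}
 \sigma_{l_1+\cdots+l_N}\ge\tau/4 .
\end{equation}

\begin{lemma}\label{lem:chain}
The squared singular values of $X_{1,n},X_{2,n},\ldots$ have the joint law of
$a(l_1),a(l_1+l_2),\ldots$. For $t\ge n$ the coordinates of $a(t)$ are almost
surely distinct. If $a_1>\cdots>a_n>0$, then $P^n_m(a,\cdot)$ has density
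\begin{equation}\label{eq:kernel}
 \frac{\Gamma(\frac{m+1}2)}{\pi^{n/2}\Gamma(\frac{m+1-n}2)}
 \prod_h\frac{z_h^{(m-n-1)/2}}{a_h^{(m-n)/2}}
 \prod_{h<h'}(z_h-z_{h'})\prod_{h,h'}\abs{z_h-a_{h'}}^{-1/2}
\end{equation}
on the set $a_1>z_1>\cdots>a_n>z_n>0$.
\end{lemma}
\begin{proof}
Condition on $A_1,\ldots,A_{i-1}$ and write $X=X_{i-1,n}$. Let $F_m$ be the
upper-left $m\times n$ block of $R_i$, and let $M_m=X\tp F_m\tp F_mX$. Then
$M_{n+l_i}=X\tp X$ and $M_n=X_{i,n}\tp X_{i,n}$. An orthogonal transformation of
the first $m+1$ rows of $R_i$ preserves its law and fixes
$M_{m+1},\ldots,M_{n+l_i}$. Given these matrices, $F_{m+1}XM_{m+1}^{-1/2}$ is
therefore a uniform orthonormal $n$-frame in $\RR^{m+1}$. Its last row has the
law of $u\tp$, and deleting that row gives
$M_m=M_{m+1}^{1/2}(\mathrm{Id}-uu\tp)M_{m+1}^{1/2}$. Since $u$ is rotation
invariant, the first assertion follows.

For the matrix \eqref{eq:step},
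\[
 \det(z-M)=z\prod_{h=1}^n(z-a_h)
 \left(\sum_{h=1}^n\frac{u_h^2}{z-a_h}+\frac{1-\abs u^2}z\right).
\]
All the weights are almost surely positive. So each old eigenvalue loses one
unit of multiplicity, and the new eigenvalues are simple. This gives the second
assertion. The density follows from Theorem~\ref{thm:DA} with $a_{n+1}=0$ and
parameters $(\frac12,\ldots,\frac12,\frac{m+1-n}2)$.
\end{proof}

We measure gaps by the functions
\[
 U_j(a)=\sum_{h\le j}a_h^{-1/4},\qquad W_j(a)=\sum_{h\ge j}a_h^{1/4},\qquad
 V_j=U_jW_{j+1}=\sum_{h\le j<h'}\Bigl(\frac{a_{h'}}{a_h}\Bigr)^{1/4}.
\]
Empty sums are zero, so $V_0=V_n=0$.

\begin{lemma}\label{lem:blocks}
Let $1\le j<j'\le n$. One can couple $z\sim P^n_m(a,\cdot)$ with two independent
vectors
\[
 (z^+_h)_{h\le j}\sim P^j_m\bigl((a_h)_{h\le j},\cdot\bigr),\qquad
 (z^-_h)_{h\ge j'}\sim P^{n+1-j'}_{m+1-j'}\bigl((a_h)_{h\ge j'},\cdot\bigr)
\]
so that $z_h\ge z_h^+$ for $h\le j$ and $z_h\le z_h^-$ for $h\ge j'$. Moreover,
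\begin{equation}\label{eq:drift}
 \EE[U_j(z)W_{j'}(z)]\le\EE U_j(z^+)\,\EE W_{j'}(z^-)
 \le\exp\Bigl(-\frac{j'-j}{8(m+1-j)^2}\Bigr)U_j(a)W_{j'}(a).
\end{equation}
The second inequality does not require the two blocks of $a$ to be ordered
relative to each other.
\end{lemma}
\begin{proof}
Subscripts $+$ and $-$ denote restriction to the indices $h\le j$ and $h\ge j'$.
Let $M^+$ be the upper block of $M$, and let $M^-$ be the inverse of the lower
block of $M^{-1}$. The Sherman--Morrison formula gives
\[
 M^+=D_+\Bigl(\mathrm{Id}-\frac{\xi_+\xi_+\tp}{G_1}\Bigr)D_+,\qquad
 M^-=D_-\Bigl(\mathrm{Id}-\frac{\xi_-\xi_-\tp}{G_{j'}}\Bigr)D_- .
\]
Their spectra $z^\pm$ have the stated laws. The matrix $M^-$ depends only on the
direction of $(\xi_{j'},\ldots,\xi_{m+1})$. The matrix $M^+$ depends only on the
length of this vector and on $\xi_1,\ldots,\xi_{j'-1}$. So they are independent.
Cauchy interlacing for $M$ and for $M^{-1}$ gives the comparisons with $z$, and
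hence the first inequality in \eqref{eq:drift}.

Put $d=m+1-j$ and $b=j'-j$, so that $d-b\ge1$. The diagonal entries satisfy
\begin{equation}\label{eq:diagonal}
 \bigl((M^+)^{-1}\bigr)_{hh}=a_h^{-1}\Bigl(1+\frac{\xi_h^2}{G_{j+1}}\Bigr),
 \qquad M^-_{hh}=a_h\Bigl(1-\frac{\xi_h^2}{G_{j'}}\Bigr).
\end{equation}
The two brackets have the laws of $e^{-2\zeta_d}$ and $e^{2\zeta_{d-b}}$. By
Jensen's inequality, $\tr B^{1/4}\le\sum_hB_{hh}^{1/4}$ for positive definite
$B$. Thus $\EE U_j(z^+)\le U_j(a)\,\EE e^{-\zeta_d/2}$ and
$\EE W_{j'}(z^-)\le W_{j'}(a)\,\EE e^{\zeta_{d-b}/2}$. Finally, by
\eqref{eq:levy},
\[
 \log\bigl(\EE e^{-\zeta_d/2}\,\EE e^{\zeta_{d-b}/2}\bigr)
 =-\int_0^\infty(e^{v/2}-1)(e^{(b-1/2)v}-1)\pi_d(v)\,dv
 \le-\frac{b-1/2}{4d^2}\le-\frac b{8d^2}.\qedhere
\]
\end{proof}

Iterating \eqref{eq:drift} gives $\EE V_j(a(t))\le j(n-j)e^{-\sigma_t/8}$. We now
remove the prefactor, using the fact that distant indices separate faster.

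\begin{proposition}\label{prop:gap}
If $\sigma_t\ge50$, then $\EE V_j(a(t))\le2e^{-(\sigma_t-50)/8}$ for every $j$.
\end{proposition}
\begin{proof}
Write $v(s)=\EE V_j(a(s))$. Each term of $V_j$ is at most one. For every integer
$b\ge1$ we therefore have
\[
 V_j\le b^2+U_{j-b}W_{j+1}+U_jW_{j+b+1}.
\]
Each of the last two products is at most $V_j$. Applying \eqref{eq:drift} to
them between times $s<s'$, we obtain
\begin{equation}\label{eq:scales}
 v(s')\le b^2+2e^{-b(\sigma_{s'}-\sigma_s)/8}\,v(s).
\end{equation}
Let $R$ be the least integer with $2^R\ge n$. Divide time into consecutive stages
labelled $q=R-1,\ldots,0$, where stage $q$ ends as soon as $\sigma$ has increased
by at least $24\cdot2^{-q}$ during it. One step increases $\sigma$ by at most
$n^{-2}\le2^{-q}$. So all the stages end before $\sigma$ reaches $50$.

Initially $v(0)\le n^2\le2\cdot4^R$. Suppose that $v\le2\cdot4^{q+1}$ at the start
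of stage $q$. Since $2e^{-3}<1/8$, inequality \eqref{eq:scales} with $b=2^q$
gives $v\le2\cdot4^q$ at its end. Hence $v\le2$ after the last stage. For the
remaining steps, use \eqref{eq:drift} with $j'=j+1$.
\end{proof}

\subsection{Decoupling across a gap}\label{sec:cut}
For $1\le j<n$, the kernel \emph{cut at $j$} is
$Q=P^j_m\otimes P^{n-j}_{m-j}$. It moves the blocks $(a_h)_{h\le j}$ and
$(a_h)_{h>j}$ independently. We compare it with $P=P^n_m$ through the Hellinger
quantity
\[
 \mathcal H(a)=1-\int\sqrt{P(a,dz)\,Q(a,dz)}.
\]

\begin{lemma}\label{lem:hellinger}
Let $a_1>\cdots>a_n>0$ and $V_j(a)\le1/2$, and put $d=m+1-j$. Then
$P(a,\cdot)\ll Q(a,\cdot)$ and $\mathcal H(a)\le CV_j(a)/d^2$.
\end{lemma}
\begin{proof}
Divide \eqref{eq:kernel} by the product of the two block densities. The constants
cancel. So do the powers of $z_h/a_h$, once $z_h$ and $a_h$ are factored out of
the cross terms. The result is
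\[
 \ell(z):=\frac{dP}{dQ}=\mathbf 1_{\{z_j>a_{j+1}\}}\prod_{h\le j<h'}
 \frac{1-z_{h'}/z_h}{\sqrt{(1-a_{h'}/z_h)(1-z_{h'}/a_h)}} .
\]
Let $\rho=\sum_{h\le j<h'}a_{h'}/a_h$, so that $\rho\le V_j(a)^4\le1/16$. Define
$\alpha(z)\ge0$ and $\beta(z)\in[0,1]$ by
\[
 \sum_{h\le j}z_h^{-1}=(1+\alpha)\sum_{h\le j}a_h^{-1},\qquad
 \sum_{h>j}z_h=(1-\beta)\sum_{h>j}a_h .
\]
On the event $\mathcal G=\{\rho\alpha\le1/4\}$ we have, for $h\le j<h'$,
\[
 \frac{z_{h'}}{a_h}\le\frac{z_{h'}}{z_h}\le\frac{a_{h'}}{z_h}
 \le\rho(1+\alpha)\le\frac12 .
\]
The function $\log(1-w)$ is $2$-Lipschitz on $[0,1/2]$. So on $\mathcal G$,
\[
 \abs{\log\ell}\le\sum_{h\le j<h'}
 \Bigl(\frac{a_{h'}}{z_h}-\frac{z_{h'}}{a_h}\Bigr)
 =\rho(\alpha+\beta)\le\frac12,
\]
and thus $|1-\sqrt\ell|\le\rho(\alpha+\beta)$. Off $\mathcal G$ we use
$(1-\sqrt\ell)^2\le1+\ell$. The comparison $z_h\ge z^+_h$ in
Lemma~\ref{lem:blocks} gives $P(\mathcal G^c)\le Q(\mathcal G^c)$. Consequently,
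\begin{equation}\label{eq:hell}
 2\mathcal H(a)=\EE_Q(1-\sqrt\ell)^2
 \le C\,\EE_Q\min\{1,\rho^2\alpha^2\}+2\rho^2\,\EE_Q\beta^2 .
\end{equation}

Take traces in \eqref{eq:diagonal} with $j'=j+1$. Under $Q$, the variable $\alpha$
is a deterministic convex combination of the ratios $\xi_h^2/G_{j+1}$ with
$h\le j$. The variable $\beta$ is such a combination with $j<h\le n$. Here
$G_{j+1}$ is chi-squared with $d\ge2$ degrees of freedom. Therefore
\[
 \EE_Q\beta^2\le\frac3{d^2},\qquad
 \EE_Q\alpha^{1/2}\le\EE G_{j+1}^{-1/2}\le C,\qquad
 \EE_Q\alpha^2\le\frac3{(d-2)(d-4)}\quad(d\ge5).
\]
Bound the minimum in \eqref{eq:hell} by $\rho^2\alpha^2$ if $d\ge5$, and by
$(\rho\alpha)^{1/2}$ if $d\le4$. In both cases
$\mathcal H(a)\le C\rho^{1/2}/d^2\le CV_j(a)/d^2$.
\end{proof}

The factor $d^{-2}$ matches the rate of decay in \eqref{eq:drift}. This makes the
errors summable over all future steps.

\begin{proposition}\label{prop:decouple}
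Let $\sigma_{t_0}\ge50$ and $I\subset[n]$, and write
$x_j(t)=\frac12\log a_j(t)$. Let the variables
$\zeta^{(s,j)}\sim\zeta_{m_s+1-j}$ be independent of each other and of $a(t_0)$.
The total variation distance between the laws of
\[
 \bigl(x_j(t)\bigr)_{j\in I,\,t\ge t_0}\qquad\text{and}\qquad
 \Bigl(x_j(t_0)+\sum_{t_0<s\le t}\zeta^{(s,j)}\Bigr)_{j\in I,\,t\ge t_0}
\]
is at most $C\abs Ie^{-\sigma_{t_0}/16}$.
\end{proposition}
\begin{proof}
It suffices to prove the bound uniformly over finite time horizons. Condition on
$a(t_0)=a$. Its coordinates are distinct because $t_0\ge50n^2$.

We first make a single cut. Let $\mathbf P$ be the law of the chain from time
$t_0$ on, and let $\mathbf Q$ be the law of the chain whose kernels are all cut
at $j$. Put $d_s=m_s+1-j$. By \eqref{eq:drift}, $V_j(a(t))$ is a supermartingale
under both laws, and under both its mean is at most
\[
 \epsilon_t=V_j(a)\exp\Bigl(-\frac18\sum_{t_0<s\le t}d_s^{-2}\Bigr).
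\]
Let $S$ be the first time $t\ge t_0$ at which $V_j(a(t))>1/2$. The maximal
inequality gives $\mathbf P(S<\infty)\le2V_j(a)$. Before time $S$ the
configuration is strictly ordered under both laws, so
Lemma~\ref{lem:hellinger} applies.

Let $L_t$ be the density of $\mathbf P$ with respect to $\mathbf Q$ for the path
stopped at $t\wedge S$. Write $\mathcal H_{t+1}$ for the Hellinger quantity of
step $t+1$. Using $\sqrt{L_t}\le(1+L_t)/2$, we get
\begin{align*}
 \EE_{\mathbf Q}\sqrt{L_t}-\EE_{\mathbf Q}\sqrt{L_{t+1}}
 &=\EE_{\mathbf Q}\bigl[\sqrt{L_t}\,\mathcal H_{t+1}(a(t));\,t<S\bigr]\\
 &\le\tfrac12(\EE_{\mathbf P}+\EE_{\mathbf Q})
       \bigl[\mathcal H_{t+1}(a(t));\,t<S\bigr]
 \le Cd_{t+1}^{-2}\epsilon_t .
\end{align*}
Comparison with $\int_0^\infty e^{-w/8}dw$ shows that these terms sum to at most
$CV_j(a)$. The distance between the stopped laws is at most
$(2-2\EE_{\mathbf Q}\sqrt{L_t})^{1/2}$. Adding $\mathbf P(S<\infty)$ and using
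$\dtv\le1$, we conclude that
\begin{equation}\label{eq:onecut}
 \dtv(\mathbf P,\mathbf Q)\le C\sqrt{V_j(a)} .
\end{equation}

After a cut, the two blocks are independent chains of the same type: each has
kernels $P^{n'}_{m'}$ with $m'\ge n'$. So \eqref{eq:onecut} applies to a further
cut inside either block. The gap function of a block is a subsum of the
corresponding gap function of $a$. Cut successively at all the points of
$\{j-1,j:j\in I\}\cap[n-1]$. The total cost is at most
\[
 C\sum_{j\in I}\Bigl(\sqrt{V_{j-1}(a)}+\sqrt{V_j(a)}\Bigr).
\]
Each $j\in I$ now forms a block of size one. Its kernel $P^1_{m_s+1-j}$
multiplies $a_j$ by an independent copy of $e^{2\zeta_{m_s+1-j}}$. Averaging over
$a(t_0)$ with Jensen's inequality and Proposition~\ref{prop:gap} ends the proof.
\end{proof}

\subsection{Projection and deconvolution}\label{sec:deconv}
We first identify the difference between the QR diagonal and the singular values.

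\begin{lemma}\label{lem:projection}
If $\tau\ge200$, the vectors $x,y,Z$ can be coupled so that $Z$ is independent of
$x$ and
\[
 \EE\abs{y_j-x_j-Z_j}^{1/4}\le Ce^{-\tau/32},\qquad 1\le j\le n.
\]
\end{lemma}
\begin{proof}
Let $D=\diag(s_1,\ldots,s_n)$, and let $O$ be an independent Haar matrix. By right
invariance, $O\tp D^2O$ has the law of $X_{N,n}\tp X_{N,n}$. By
Proposition~\ref{prop:qr} and Lemma~\ref{lem:minors}, we may take
$y=\frac12H(O\tp D^2O)$ and $Z=H(O)$.

Fix $1\le j<n$. Split the first $j$ columns of $O$ into $O_1=O_{[j]}$ and a lower
block $O_2$, and split $D=\diag(D_1,D_2)$ accordingly. With $F=O_2O_1^{-1}$ and
$E=D_2FD_1^{-1}$,
\[
 (O\tp D^2O)_{[j]}=(D_1O_1)\tp(\mathrm{Id}+E\tp E)(D_1O_1).
\]
Hence $\Delta_j:=\sum_{h\le j}(y_h-x_h-Z_h)$ satisfies
\[
 0\le\Delta_j=\frac12\log\det(\mathrm{Id}+E\tp E)
 \le\sum_{h\le j<h'}\frac{s_{h'}^2}{s_h^2}F_{h'h}^2 .
\]
The matrix $F$ has the law of $\Xi_2\Xi_1^{-1}$, where $\Xi_1,\Xi_2$ are the
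corresponding blocks of a standard Gaussian $n\times j$ matrix. The $h$th column
of $\Xi_1^{-1}$ has length equal to the reciprocal of the distance from the $h$th
row of $\Xi_1$ to the span of the other rows. That distance is the absolute value
of a standard Gaussian. So each entry of $F$ is standard Cauchy, and
$\EE\abs{F_{h'h}}^{1/2}\le C$. Since $F$ is independent of $D$,
\[
 \EE\Delta_j^{1/4}\le C\,\EE V_j(s_1^2,\ldots,s_n^2)\le Ce^{-\tau/32}
\]
by Proposition~\ref{prop:gap} and \eqref{eq:sigma}. Finally,
$y_j-x_j-Z_j=\Delta_j-\Delta_{j-1}$ with $\Delta_0=\Delta_n=0$.
\end{proof}

The next lemma shows that $Z$ can be divided out of a smooth product measure at
almost no cost in norm.

\begin{lemma}\label{lem:deconv}
Let $n\le m\le\infty$, $v\ge24$ and $I\subset[n]$. There is a signed measure
$\eta$ on $\RR^I$ with
\[
 \eta*\Law(Z_I)=g_{m,v}^{\otimes I},\qquad
 \norm\eta\le\exp\bigl(C\abs Ie^{-cv}\bigr).
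\]
\end{lemma}
\begin{proof}
For $1\le d<n$, put $v_d=v/(6d^{3/2})$. Then $2\sum_dv_d<v$ and
$d^2v_d=v\sqrt d/6\ge4$. We claim that the score of $g_{m,v_d}$ satisfies
\begin{equation}\label{eq:scoretail}
 \EE\bigl(\abs\omega/d-1/2\bigr)_+\le Ce^{-cv\sqrt d}.
\end{equation}
By \eqref{eq:score} and the Cauchy--Schwarz inequality, it is enough to show that
$\Prob(\abs\omega>d/2)\le2e^{-cd^2v_d}$. For $m=\infty$ this is the Gaussian tail
bound. For finite $m$, let $\alpha=4m^2v_d$ and $\epsilon=d/(4m)\le1/4$. The event
in question is $\abs{1-(\alpha-1)/Y}>\epsilon$. Since $\epsilon\alpha\ge4$, it
forces $\abs{Y-\alpha}\ge\epsilon\alpha/2$. Chernoff's bound gives this event
probability at most $2e^{-c\epsilon^2\alpha}$, and $\epsilon^2\alpha=d^2v_d/4$.
This proves \eqref{eq:scoretail}.

Consider a pair $h<j$ that meets $I$, and let $d=j-h$. Let $\mu_{hj}$ be the
product measure on $\RR^I$ with marginal $g_{m,v_d}$ in the coordinates of
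$\{h,j\}\cap I$ and a point mass at zero in the others. Let $\omega_h,\omega_j$ be
the coordinate scores, where the score of an index outside $I$ is zero. Define
\[
 \eta_{hj}=\Bigl(1-\frac{\omega_h-\omega_j}d\Bigr)\mu_{hj}.
\]
Integration by parts gives
$\widehat\eta_{hj}=(1+\ii(\theta_h-\theta_j)/d)\,\widehat\mu_{hj}$. The total mass
of $\eta_{hj}$ is one, so \eqref{eq:scoretail} gives
\[
 \norm{\eta_{hj}}=1+2\,\EE\Bigl(\frac{\omega_h-\omega_j}d-1\Bigr)_+
 \le1+Ce^{-cv\sqrt d}.
\]
Convolve $\eta_{hj}$ with the law of $\zeta_{d+1}(e_h-e_j)_I$. This does not
increase the norm. By \eqref{eq:telescope}, the result has Fourier transform
$\widehat\mu_{hj}(\theta)/\chi_d(\theta_h-\theta_j)$.

Each index lies in at most two pairs at distance $d$, so the pairs use a total
variance less than $v$ in each coordinate. Let $\eta$ be the convolution of the
measures just constructed with the product of the laws $g_{m,\cdot}$ carrying the
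unused variances. It solves the required equation, and
$\log\norm\eta\le C\abs I\sum_{d\ge1}e^{-cv\sqrt d}\le C\abs Ie^{-cv}$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:law}}
\begin{proof}[Existence of $\nu_I$ and proof of (i)]
Each matrix $A_i$ contributes at most $1/n$ to $\tau$. So we can choose $N'$ such
that $A_1,\ldots,A_{N'}$ and $A_{N'+1},\ldots,A_N$ each have depth at least
$\tau/3$. Split $y=y'+y''$ accordingly, and let $x'$ be the vector of log singular
values of $X_{N',n}$. Proposition~\ref{prop:decouple}, together with
Lemma~\ref{lem:chain}, \eqref{eq:telescope} and \eqref{eq:sigma}, gives
\begin{equation}\label{eq:part1}
 \norm{\Law(x_I)-\Law(x'_I)*\Law(y''_I)}\le Cke^{-c\tau}.
\end{equation}

Let $g=g_{n,\tau/48}^{\otimes I}$. By \eqref{eq:score}, the density of each
marginal of $g$ has a derivative of $L^1$ norm at most one. Translating $g$ by a
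vector $w$ therefore changes it in norm by at most
$\sum_j\min\{2,\abs{w_j}\}\le2\sum_j\abs{w_j}^{1/4}$. Applying
Lemma~\ref{lem:projection} to $X_{N',n}$, we obtain
\begin{equation}\label{eq:part2}
 \norm{\Law(x'_I)*\Law(Z_I)*g-\Law(y'_I)*g}\le Cke^{-c\tau}.
\end{equation}

By Lemma~\ref{lem:factor}, $g*g$ is a factor of $\Law(y''_I)$. Apply
Lemma~\ref{lem:deconv} to one copy of $g$. This gives a signed measure $\eta$ with
\begin{equation}\label{eq:part3}
 \Law(y''_I)=\Law(Z_I)*g*\eta,\qquad\norm\eta\le\exp(Cke^{-c\tau}).
\end{equation}
Then $\nu_I=\Law(y'_I)*g*\eta$ solves \eqref{eq:nu}. It is the only solution
because $\chi_d$ has no real zeros. By \eqref{eq:part3},
\[
 \Law(x'_I)*\Law(y''_I)-\nu_I
 =\bigl[\Law(x'_I)*\Law(Z_I)*g-\Law(y'_I)*g\bigr]*\eta .
\]
If $\tau\ge C\log(2k)$ with $C$ large, then $\norm\eta\le2$. Now
\eqref{eq:part1} and \eqref{eq:part2} prove \eqref{eq:main}.
\end{proof}

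\begin{proof}[Proof of (ii)]
Take $Z$ independent of $x$. Convolution with $\Law(Z_I)$ does not increase norms,
so
\[
 \norm{\Law(x_I)-\nu_I}\ge\norm{\Law(x_I+Z_I)-\Law(y_I)} .
\]
Let $J$ be the set of odd integers in $[1,k/2]$, let $b=\frac14\log k$, and put
\[
 \mathcal B=\{w\in\RR^k:\abs{w_j-\EE y_j}\le b\text{ for all }j\in J\}.
\]
For $j\in J$ and $k\ge32$ we have $n_j\ge n/2\ge16$. By \eqref{eq:levy} and
\eqref{eq:tauj},
\[
 \log\EE e^{\pm8(y_j-\EE y_j)}\le32\int u^2e^{8u}\Pi_j(u)\,du\le C\tau .
\]
Hence $\Prob(y_I\notin\mathcal B)\le2ke^{C\tau}k^{-2}$. This tends to zero if
$\tau\le c\log k$ with $c$ small.

Now condition on $x$ and on all variables in \eqref{eq:Z} except
$\zeta_{j,j+1}$, $j\in J$. The coordinates $x_j+Z_j$, $j\in J$, become independent
translates of $\zeta_1$. An interval of length $2b$ misses either $[-1,0]$ or
$(-\infty,-2b-1)$. Since $e^{2\zeta_1}$ has the arcsine law, each of these sets has
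$\zeta_1$-probability at least $ce^{-2b}=ck^{-1/2}$. Thus
$\Prob(x_I+Z_I\in\mathcal B)\le(1-ck^{-1/2})^{\abs J}\to0$, which proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}
In this section $I=[k]$, and we drop this subscript from $x,y,Z,\nu$. We fix
$r\in\{1,2,3\}$, write $\gamma=\gamma_r$, and let $\Sigma$ be its covariance.
Absolutely continuous measures are identified with their densities. Note that
$\delta_3\le\delta_2\le2\delta_1$.

Lemma~\ref{lem:factor} gives $\Var y_j\ge\tau_j/8$. Since
$\Var\zeta_d\le d^{-2}$, the absolute row sums of $\Cov Z$ are less than $7$. For
$\tau\ge\tau_0$ it follows that
\begin{equation}\label{eq:Sigma}
 \tfrac1{10}\diag(\tau_1,\ldots,\tau_k)\le\Sigma\le C\diag(\tau_1,\ldots,\tau_k).
\end{equation}
For a tensor $B$ of order $p\ge1$ on $\RR^k$, set
\[
 \abs B_*^2=\sum_{j_1,\ldots,j_p}
 \frac{B_{j_1\cdots j_p}^2}{\tau_{j_1}\cdots\tau_{j_p}},\qquad
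 B(\partial)=\sum_{j_1,\ldots,j_p}B_{j_1\cdots j_p}
 \partial_{j_1}\cdots\partial_{j_p}.
\]

\subsection{Cumulant estimates}
Let $\Pi^y,\Pi^Z$ be the L\'evy measures of $y,Z$ on $\RR^k$. Their cumulant
tensors are $K^y_p=\int w^{\otimes p}\,\Pi^y(dw)$ and
$K^Z_p=\int w^{\otimes p}\,\Pi^Z(dw)$. Let $B_p$ be $K_p^y-K_p^Z$ minus the $p$th
cumulant of $\gamma$. Explicitly,
\[
 B_1=-\mathbf 1_{\{r=1\}}\EE Z,\qquad B_2=-\mathbf 1_{\{r\le2\}}\Cov Z,\qquad
 B_p=K_p^y-K_p^Z\quad(p\ge3).
\]

\begin{lemma}\label{lem:cumulants}
For $\tau\ge1$,
\[
 \sum_{p=1}^5\abs{B_p}_*\le C\delta_r,\qquad
 \int\abs w_*^6\,(\Pi^y+\Pi^Z)(dw)\le C\delta_3^2 .
\]
Unless $r=3$ and $k=1$, we also have $\sum_{p\le3}\abs{B_p}_*\ge c\delta_r$. If
$r=1$, then $\abs{B_1}_*\ge c\delta_1$.
\end{lemma}
\begin{proof}
The tensor $K_p^y$ is diagonal. By \eqref{eq:moments},
$|K_p^y|_*^2\asymp\sum_{j\le k}(n_j^2\tau_j)^{2-p}$ for $3\le p\le5$. Thus
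$|K_3^y|_*\asymp\kappa$, and $|K_p^y|_*\le C\kappa$ for $p=4,5$. Similarly,
$\int\abs w_*^6\,d\Pi^y\le C\sum_j(n_j^2\tau_j)^{-2}\le C\kappa^2$.

For $2\le p\le5$, the diagonal entries of $K_p^Z$ are bounded. An entry with
exactly two distinct indices $h,j$ has absolute value of order $\abs{h-j}^{-p}$,
and the other entries vanish. Since $\tau_j\ge\tau$, we get
$|K_p^Z|_*^2\le Ck\tau^{-p}$. Summing over the pairs that meet $[k]$ also gives
$\int\abs w_*^6\,d\Pi^Z\le Ck\tau^{-3}$.

For $u\ge1/2$ we have $1/u\le\psi'(u)\le3/u$. So \eqref{eq:EZ} gives
$\abs{\EE Z_j}\asymp\abs{\log(n_j/j)}$. Moreover,
\[
 \sum_{j\le k}\log^2\frac{n_j}j
 \le\sum_{j\le k}\Bigl(\log^2\frac nj+\log^2\frac n{n_j}\Bigr)
 \le2\sum_{j\le k}\log^2\frac nj\le4k\log^2\frac{en}k .
\]
This proves all the upper bounds.

For the lower bounds we use only indices $j\le k/2+1$. For these,
$\tau_j\le4\tau$ by \eqref{eq:tauj}. Let $j\le\lceil k/4\rceil$. If $k\ge2$, then
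$n_j/j\ge3n/(2k)$, and if $k=1$, then $n_j/j=n\ge2$. In both cases
$\log(n_j/j)\ge c\log(en/k)$. This gives $\abs{B_1}_*\ge c\delta_1$ for $r=1$.

For $r=2$, the bound $\Var Z_j\ge\Var\zeta_1$ gives
$\abs{B_2}_*\ge c\sqrt k/\tau$. For $k\ge2$, the entries of $B_3$ at the positions
$(j,j,j+1)$, $j\le k/2$, have absolute value $\int u^3\pi_1(u)\,du$. They give
$\abs{B_3}_*\ge c\sqrt k/\tau^{3/2}$. Finally,
$\kappa\le C|K_3^y|_*\le C\abs{B_3}_*+C\sqrt k/\tau^{3/2}$. These three
inequalities settle $r=2$ and $r=3$.
\end{proof}

\subsection{A first-order expansion}
Let $f$ be either of the two product densities
\begin{equation}\label{eq:f}
 \bigotimes_{j\le k}g_{\infty,\tau_j/64},\qquad
 \bigotimes_{j\le k}g_{n_j,\tau_j/64}.
\end{equation}

\begin{lemma}\label{lem:derivative}
If $\tau\ge\tau_0$, every tensor $B$ of order $p\le6$ satisfies
$\norm{B(\partial)f}\le C\abs B_*$.
\end{lemma}
\begin{proof}
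Write $f=f_0^{*p}$, where $f_0$ is the same product with all variances divided by
$p$, and place one derivative on each copy of $f_0$. Then $B(\partial)f$ is the
image under addition of the signed measure
$B(\omega^{(1)},\ldots,\omega^{(p)})f_0^{\otimes p}$, where $\omega^{(q)}$ is the
score vector of the $q$th copy. The variables $\omega^{(q)}_j$ are independent and
centered, with variances at most $C/\tau_j$ by \eqref{eq:score}. Distinct monomials
in $B(\omega^{(1)},\ldots,\omega^{(p)})$ are therefore orthogonal. So its $L^2$
norm, and hence its $L^1$ norm, is at most $C\abs B_*$.
\end{proof}

Define the differential operator
$\mathcal P=\sum_{p=1}^5\frac{(-1)^p}{p!}B_p(\partial)$.

\begin{proposition}\label{prop:expansion}
If $\tau\ge\tau_0$ and $\delta_r\le1$, then
\[
 \norm{\Law(x)-\gamma-\mathcal P\gamma}\le C\delta_r^2 .
\]
\end{proposition}
\begin{proof}
The assumption implies $k\le\tau^3$. So Theorem~\ref{thm:law}(i) applies, and
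$\norm{\Law(x)-\nu}\le Ck/\tau^3\le C\delta_r^2$. It remains to expand $\nu$.

Write $\widehat\nu=\widehat\gamma e^{\Psi}$, where
\[
 \Psi(\theta)=\int(e^{\ii\theta\cdot w}-1)(\Pi^y-\Pi^Z)(dw)
 -\log\widehat\gamma(\theta).
\]
Taylor's formula gives
\[
 \Psi(\theta)=\sum_{p=1}^5\frac{\ii^p}{p!}B_p(\theta,\ldots,\theta)
 +\int\!\!\int_0^1\frac{(1-s)^5}{5!}(\ii\theta\cdot w)^6e^{\ii s\theta\cdot w}
   \,ds\,(\Pi^y-\Pi^Z)(dw).
\]
Let $\Psi f$ denote the signed measure with transform $\Psi\widehat f$. The first
sum contributes $\mathcal Pf$ to it. The remainder is an integral of translates of
$(w\cdot\partial)^6f$. Lemmas~\ref{lem:cumulants} and~\ref{lem:derivative}
therefore give
\begin{equation}\label{eq:Psif}
 \norm{\Psi f-\mathcal Pf}\le C\delta_r^2,\qquad\norm{\Psi f}\le C\delta_r .
\end{equation}
By \eqref{eq:Sigma}, the Gaussian choice of $f$ is a factor of $\gamma$. Hence
$\norm{\Psi\gamma-\mathcal P\gamma}\le C\delta_r^2$ as well.

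For $0\le s\le1$, consider the probability measure
\[
 \mu_s=\gamma^{*(1-s)}*\Law(y)^{*s}*\Law(Z)^{*(1-s)},\qquad\text{so that}\qquad
 \widehat\gamma e^{s\Psi}=\widehat\mu_s\big/\widehat{\Law(Z)} .
\]
We claim that $f*f*g_{m,\tau/64}^{\otimes k}$ is a factor of $\mu_s$ for suitable
$f$ and $m$. If $s\le1/2$, this follows from \eqref{eq:Sigma}, with the first
density in \eqref{eq:f} and $m=\infty$. If $s>1/2$, apply Lemma~\ref{lem:factor} to
three copies of $\Law(y)^{*1/8}$, and take the second density and $m=n$.

By Lemma~\ref{lem:deconv} and $k\le\tau^3$, we can thus write
$\widehat\gamma e^{s\Psi}=\widehat f^{\,2}\widehat\eta_s$ with
$\norm{\eta_s}\le C$. It follows that $\Psi^2\widehat\gamma e^{s\Psi}$ is the
transform of $(\Psi f)*(\Psi f)*\eta_s$. By \eqref{eq:Psif}, this measure has norm
at most $C\delta_r^2$. Finally,
\[
 \widehat\nu-\widehat\gamma-\Psi\widehat\gamma
 =\int_0^1(1-s)\,\Psi^2\,\widehat\gamma e^{s\Psi}\,ds .
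\]
Pairing with Schwartz functions and using Fubini's theorem, we get
$\norm{\nu-\gamma-\Psi\gamma}\le C\delta_r^2$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Positive definiteness is contained in \eqref{eq:Sigma}. Make the affine change of
variables that turns $\gamma$ into the standard Gaussian. It replaces $B_p$ by the
symmetric tensor $\widetilde B_p=(\Sigma^{-1/2})^{\otimes p}B_p$. By
\eqref{eq:Sigma}, $\|\widetilde B_p\|_{\mathrm{HS}}\asymp\abs{B_p}_*$. The function
$\widetilde B_p(\partial)\gamma/\gamma$ lies in the $p$th Hermite chaos and has
$L^2(\gamma)$ norm $\sqrt{p!}\,\|\widetilde B_p\|_{\mathrm{HS}}$. Different chaoses
are orthogonal. On polynomials of degree at most five, the Gaussian $L^1$ and $L^2$
norms are equivalent with constants independent of the
dimension~\cite[Theorem~5.10]{Jan}. Thus
\begin{equation}\label{eq:Pgamma}
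 \norm{\mathcal P\gamma}\asymp\sum_{p=1}^5\abs{B_p}_* .
\end{equation}
With Lemma~\ref{lem:cumulants} and Proposition~\ref{prop:expansion}, this proves the
upper bounds in \eqref{eq:gauss} when $\delta_r\le1$. They are trivial otherwise.

Next let $r=1$, and let $\mathbf e$ be the unit vector in the direction of
$\widetilde B_1$. In the new coordinates, $\mathcal P\gamma$ gives the half-space
$\{w:\mathbf e\cdot w\le u\}$ the mass
\[
 \sum_{p=1}^5\frac{(-1)^p}{p!}\,
 \widetilde B_p(\mathbf e,\ldots,\mathbf e)\,\varphi^{(p-1)}(u),
\]
where $\varphi$ is the standard normal density. The functions
$\varphi,\ldots,\varphi^{(4)}$ are linearly independent. So for some $u$ this mass
has absolute value at least $c|\widetilde B_1|\ge c\delta_1$.

This estimate, \eqref{eq:Pgamma}, Lemma~\ref{lem:cumulants} and
Proposition~\ref{prop:expansion} show that each distance in the theorem is at least
$c\delta_r-C\delta_r^2$ when $\delta_r\le1$. Hence there is a universal
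$\epsilon\in(0,1)$ such that all the lower bounds hold when $\delta_r\le\epsilon$.

Suppose now that $\delta_r(k)>\epsilon$, where we display the dependence on $k$. We
must bound the distance below by a constant. Projection onto the first $k'$
coordinates maps $\gamma_r$ to its analogue in dimension $k'$, and it does not
increase $\dtv$ or $\dcvx$. From \eqref{eq:delta} and $n_{j+1}\ge n_j/2$, we have
$\delta_r(k'+1)\le2\delta_r(k')$ for $k'<n$. Let $k_0=1$ if $r\le2$, and $k_0=2$ if
$r=3$. If $\delta_r(k_0)\le\epsilon$, then some $k'\in[k_0,k)$ satisfies
$\epsilon/2<\delta_r(k')\le\epsilon$, and the lower bound in dimension $k'$
suffices. For $r=2,3$ this always applies once $\tau_0$ is large, because
$\delta_r(k_0)\le3\tau^{-1/2}$.

The remaining case is $r=1$ with $\delta_1(1)>\epsilon$. The first marginals of
$\gamma_1$ and $\gamma_2$ then have equal variances, and their means differ by at
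least $c\epsilon$ standard deviations. Their masses on some half-line therefore
differ by at least $c\epsilon$. By the upper bound for $r=2$ and $k=1$, the law of
$x_1$ is within $C\tau^{-1/2}$ of the first marginal of $\gamma_2$. For $\tau_0$
large, this gives $\dcvx(\Law(x),\gamma_1)\ge c\epsilon/2$.
\end{proof}

\section{Extensions of the main theorems}\label{sec:ext}
\subsection{Whole trajectories}
Let the sequence $A_1,A_2,\ldots$ be infinite, and write
$x_j^{(M)}=\log s_j(X_{M,n})$. The decoupling used above holds at all later times
simultaneously.

\begin{theorem}\label{thm:path}
Let $\tau$ be the depth \eqref{eq:tau} of the first $N$ factors, and let
$I\subset[n]$. For $i>N$, take independent variables $T_{ij}$ as in \eqref{eq:y},
independent also of $X_{N,n}$. The laws of
\[
 \bigl(x_j^{(M)}\bigr)_{j\in I,\,M\ge N}\qquad\text{and}\qquad
 \Bigl(x_j^{(N)}+\frac12\sum_{i=N+1}^MT_{ij}\Bigr)_{j\in I,\,M\ge N}
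\]
are at total variation distance at most $C\abs Ie^{-\tau/64}$, where $C$ is
universal.
\end{theorem}
\begin{proof}
For $\tau<200$ the bound is trivial. Otherwise apply
Proposition~\ref{prop:decouple} with $t_0=l_1+\cdots+l_N$, and observe both
processes at the times $l_1+\cdots+l_M$. Lemma~\ref{lem:chain} and
\eqref{eq:telescope} identify the two laws, and \eqref{eq:sigma} gives the exponent.
\end{proof}

\subsection{Real Gaussian matrices}
Our constants do not depend on the $l_i$, so we may let them tend to infinity.

\begin{corollary}\label{cor:ginibre}
Let $n\ge2$, and let the $A_i$ be independent $n\times n$ matrices with independent
standard real Gaussian entries. Theorem~\ref{thm:law}(i) and
Theorem~\ref{thm:gauss} hold for their product, with $\tau_j=N/n_j$ and with
$e^{T_{ij}}$ chi-squared with $n_j$ degrees of freedom.
\end{corollary}
\begin{proof}
Fix $n$ and $N$, and take all $l_i=l\ge n$ in \eqref{eq:model}, so that
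$\tau_j=N/n_j$. As $l\to\infty$, each truncation multiplied by $\sqrt l$ converges in
total variation to a standard Gaussian matrix~\cite{DEL}. Add $\frac N2\log l$ to
every coordinate of $x$ and $y$. Their laws then converge in total variation to those
of the Gaussian model. The means and variances of the shifted $y_j$ converge too, by
the digamma formulas. So the shifted laws $\gamma_r$ converge in total variation, and
Theorem~\ref{thm:gauss} passes to the limit.

By \eqref{eq:part3}, the shifted measures $\nu_I$ have norms bounded uniformly in $l$.
Their Fourier transforms converge pointwise. They therefore converge in the weak-$*$
sense to the solution of \eqref{eq:nu} for the Gaussian model. Lower semicontinuity of
the norm gives \eqref{eq:main}.
\end{proof}

This answers the questions in \cite[Remark~1.4]{HP} for $N/n\ge\tau_0$. With the
centering used there, the Gaussian approximation holds exactly when
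$N\gg nk\log^2(en/k)$, so the factor $\log^2n$ cannot be removed for fixed $k$. After
the shift \eqref{eq:EZ}, the approximation by independent Gaussians holds in total
variation exactly when $N\gg n\sqrt k$.

\end{document}
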